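# A Helly Theorem for Lipschitz Constraint Systems: Calmness via Sparse Scalarized Exhausters

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many constraints of a nonsmooth system must be examined together in order to certify its stability. Suppose that, at every point of an open subset of $\mathbb R^n$, any $n+1$ members of a family of Lipschitz functions can be decreased simultaneously at a given rate. It is shown that the whole family can then be decreased at that rate. No convexity or differentiability of the functions is assumed. For $L$-Lipschitz functions on a Hilbert space, subfamilies of size $k$ suffice up to a loss $L\sqrt{2/k}$, which is optimal within a factor $\sqrt2$. A power-type bound holds in every superreflexive space, and finite subfamilies of equi-Lipschitz families suffice exactly in the reflexive spaces. For Lipschitz systems with a closed convex constraint set, this yields calmness conditions that involve only sparse scalarized exhausters. In $\mathbb R^n$ it also yields an exact formula for the regularity modulus, and a rule for the limiting subdifferential of the Lagrangian, with at most $n+1$ nonzero multipliers.

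*Keywords:* Calmness, metric regularity, strong slope, scalarized exhausters, Helly's theorem, martingale cotype

*Mathematics Subject Classification:* Primary 49J52; Secondary 49J53, 52A35, 46B10, 90C34

## 1. Introduction

Much of variational analysis rests on the idea that the stability of a system can be read from linear combinations of its constraints. One stability property studied in this way is calmness. A set-valued mapping $S:P\to2^X$ between metric spaces is *calm* at a point $(\bar p,\bar x)$ of its graph if there are $\ell,\zeta>0$ such that
$$\operatorname{dist}(x,S(\bar p))\le \ell\, d(p,\bar p),\qquad \forall p\in \mathrm B(\bar p,\zeta),\ \forall x\in S(p)\cap \mathrm B(\bar x,\zeta).$$
Here $\mathrm B$ denotes a closed ball. The infimum of such $\ell$ is written $\operatorname{clm}S(\bar p,\bar x)$. The case of interest is the solution mapping of a constraint system
$$(\mathcal{CS})\qquad f(p,x)\in C .$$
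When $C$ is a closed convex subset of a Banach space, $(\mathcal{CS})$ is a system of scalar inequalities, usually infinitely many.

Uderzo [20] proposed to certify calmness through exhausters of the scalarizations $y^*\circ f(\bar p,\cdot)$. In primal terms, his condition gives each scalarization its own descent direction. To reach a solution, however, one must decrease the violated constraints together.

For smooth or convex data, a minimax theorem bridges this gap at each point. Helly's theorem then shows that in $\mathbb R^n$ only $n+1$ constraints matter at a time (see [8, 11]). Maurey's lemma gives a dimension-free substitute (see [1, 19]).

For nonsmooth data, descent directions form nonconvex cones, and both principles fail at a single point (Remark 2.4 and Example 4.2). The failure of the minimax principle invalidates [20, Theorem 4.4] as stated. For finitely many Lipschitz constraints, that principle is known to return when descent is required throughout a neighbourhood. This underlies the scalarized regularity criteria of [7, 13].

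The aim of this paper is to show that the Helly and Maurey principles return as well. For a nonempty family $G$ of real functions on an open subset $U$ of a metric space, define the *joint slope*
$$|\nabla G|(x)=\limsup_{z\to x}\frac{\big[\inf_{g\in G}(g(x)-g(z))\big]_+}{d(z,x)},$$
with value $0$ at isolated points. For a single function $g$ this is the strong slope $|\nabla g|(x)$. Let $\operatorname{co}_kG$ be the set of convex combinations of at most $k$ members of $G$, and let $\operatorname{co}_\infty G$ be the convex hull. Put
$$\rho(G,U)=\inf_{x\in U}|\nabla G|(x),\qquad \rho_k(G,U)=\inf\{|\nabla g|(x):x\in U,\ g\in\operatorname{co}_kG\}.$$
Clearly $\rho\le\rho_k$.

Let $U$ be relatively open in a closed subset of a Banach space $\mathbb X$, and let the members of $G$ be $L$-Lipschitz on $U$. The main results are the following.

* If $\dim\mathbb X=n$, then $\rho=\rho_{n+1}$ (Theorem 2.3).
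* If $\mathbb X$ is a Hilbert space, then $\rho\ge\rho_k-L\sqrt{2/k}$. In a superreflexive space the loss is at most $cLk^{-1/q}$, with $c,q$ depending only on the space (Theorem 3.2).
* If $\mathbb X$ is reflexive, then $\rho=\rho_\infty$. This fails for some family in every nonreflexive space (Theorem 3.1).

The closest earlier results are of two kinds. The first kind replaces the subdifferential of a combination by a combination of subdifferentials, as in the calculus for suprema in [14, 16]. Carathéodory's theorem or Maurey's lemma can then be applied, but the resulting conditions are not exact. For instance, the inequalities given by $g_1=-|x|$ and $g_2=-2|x|$ on $\mathbb R$ are metrically regular at $0$, although $0\in\frac23\partial g_1(0)+\frac13\partial g_2(0)$ for the limiting subdifferential.

The second kind keeps the whole combination under the derivative sign, as in [7, 13, 20] and, for cone constraints in general Banach spaces, [15]. To the author's knowledge, no bound on the number of multipliers was known for conditions of this second kind.

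The paper is arranged as follows. Section 2 proves the Helly theorem in metric spaces, where Hausdorff dimension takes the place of linear dimension. Section 3 treats reflexive and superreflexive spaces. Section 4 derives the conditions for calmness, metric regularity and optimality.

## 2. A Helly theorem in metric spaces

In this section $U$ is a nonempty open subset of a complete metric space $X$. If $\varphi=\sup_{g\in G}(g-\beta_g)$ is finite, where the $\beta_g$ are constants, then $\varphi(x)-\varphi(z)\ge\inf_{g\in G}(g(x)-g(z))$. Hence
$$|\nabla\varphi|(x)\ge|\nabla G|(x).\tag{1}$$
For a fixed $\gamma>0$ and a ball $\mathrm B(x,r)\subseteq U$, write
$$Z_G(x,r)=\{z\in \mathrm B(x,r):g(z)\le g(x)-\gamma r,\ \forall g\in G\}.$$
If these sets are nonempty for arbitrarily small $r$, then $|\nabla G|(x)\ge\gamma$.

The next two lemmas are standard in substance (see [7]). Their proofs are included for completeness.

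**Lemma 2.1.** *Let $\varphi$ be continuous on $\mathrm B(x,r)$ and let $\gamma>0$. Suppose that $|\nabla\varphi|(z)>\gamma$ whenever $d(z,x)<r$ and $\varphi(z)>\varphi(x)-\gamma r$. Then $\varphi(z)\le\varphi(x)-\gamma r$ for some $z\in \mathrm B(x,r)$.*

*In particular, if $F$ is a finite family of Lipschitz functions with $\rho(F,U)>\gamma$, then $Z_F(x,r)\neq\varnothing$ whenever $\mathrm B(x,r)\subseteq U$.*

**Proof.** Suppose that $\varphi>\varphi(x)-\gamma r$ on the ball. Ekeland's principle gives a point $z$ that minimizes $\varphi+\gamma d(\cdot,z)$ on the ball and satisfies $\varphi(z)+\gamma d(z,x)\le\varphi(x)$. Then $d(z,x)<r$ and $|\nabla\varphi|(z)\le\gamma$, a contradiction. For the last assertion, apply this and (1) to $\varphi=\max_{g\in F}(g-g(x))$. □

Given $f:U\to\mathbb R^N$ and a nonempty compact convex set $K\subset\mathbb R^N$, put
$$g_\lambda=\langle\lambda,f\rangle,\qquad G_K=\{g_\lambda:\lambda\in K\},\qquad \sigma_K(y)=\max_{\lambda\in K}\langle\lambda,y\rangle,\qquad R=\max_{\lambda\in K}|\lambda|.$$
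If $|\nabla G_K|(x)<\gamma$, then on some ball $\mathrm B(x,r)\subseteq U$ one has
$$\sigma_K(f(z)-f(x))+\gamma d(z,x)\ge0.\tag{2}$$

**Lemma 2.2.** *If $f$ is Lipschitz, then*
$$\rho(G_K,U)=\inf\{|\nabla g_\lambda|(x):x\in U,\ \lambda\in K\}.$$
*Consequently, for a family $G$ of Lipschitz functions and $k\in\mathbb N\cup\{\infty\}$, the number $\rho_k(G,U)$ is the infimum of $\rho(F,U)$ over the nonempty finite subfamilies $F$ with at most $k$ members.*

**Proof.** The inequality $\le$ is clear. Let $|\nabla G_K|(x)<\gamma$, so that (2) holds. The function
$$\sigma_\epsilon(y)=\max_{\lambda\in K}\big(\langle\lambda,y\rangle-\epsilon|\lambda|^2\big)$$
is differentiable, its gradient lies in $K$, and $\sigma_K-\epsilon R^2\le\sigma_\epsilon\le\sigma_K$. Thus $\Phi=\sigma_\epsilon(f(\cdot)-f(x))+\gamma d(\cdot,x)$ satisfies $\Phi(x)\le0$ and $\Phi\ge-\epsilon R^2$ on $\mathrm B(x,r)$.

By Ekeland's principle, some $z$ with $d(z,x)\le\sqrt\epsilon R^2$ minimizes $\Phi+\sqrt\epsilon\,d(\cdot,z)$ on this ball. For small $\epsilon$ one has $d(z,x)<r$. Put $\lambda=\nabla\sigma_\epsilon(f(z)-f(x))$. Since $f$ is Lipschitz, the first-order expansion of $\sigma_\epsilon$ gives $|\nabla g_\lambda|(z)\le\gamma+\sqrt\epsilon$. This proves the formula. The last assertion is the case where $K$ is a standard simplex. □

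Denote by $K^{(j)}$ the union of the faces of $K$ of dimension at most $j$. The set $K$ counts as a face of itself.

**Theorem 2.3.** *Let $k\in\mathbb N$. Suppose that:*

$(h_1)$ *the closed balls of $X$ are compact;*

$(h_2)$ *the $k$-dimensional Hausdorff measure of $U$ is zero.*

*Then, for every Lipschitz $f:U\to\mathbb R^N$ and every nonempty compact convex $K\subset\mathbb R^N$,*
$$\rho(G_K,U)=\inf\{|\nabla g_\lambda|(x):x\in U,\ \lambda\in K^{(k-1)}\}.\tag{3}$$
*Moreover, every nonempty family $G$ of Lipschitz functions on $U$ satisfies*
$$\rho(G,U)=\rho_k(G,U).\tag{4}$$
*In particular, one may take $k=n+1$ if $X$ is a closed subset of an $n$-dimensional normed space.*

**Proof.** The main step is the following claim: if $\dim K\ge k$ and $\gamma'>\rho(G_K,U)$, then some proper face $K'$ of $K$ satisfies $\rho(G_{K'},U)\le\gamma'$.

Choose $x\in U$ and $\gamma$ with $|\nabla G_K|(x)<\gamma<\gamma'$, and choose $r$ as in (2). Let $V$ be the linear span of $K-K$, and let $\pi$ be the orthogonal projection onto $V$. Since $\dim V\ge k$, hypothesis $(h_2)$ shows that the Lipschitz image
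$$\{\pi(f(z)-f(x)):z\in U\}$$
is Lebesgue null in $V$. Choose $y\in V$ outside this image, with $2R|y|<(\gamma'-\gamma)r$.

By $(h_1)$, the function
$$\Phi(\zeta)=\sigma_K(f(\zeta)-f(x)-y)+\gamma'd(\zeta,x)$$
has a minimizer $z$ on $\mathrm B(x,r)$. From (2) one obtains
$$(\gamma'-\gamma)d(z,x)-R|y|\le\Phi(z)\le\Phi(x)\le R|y|,$$
so $d(z,x)<r$. Put $w=f(z)-f(x)-y$. The choice of $y$ ensures that $\pi w\ne0$. Therefore
$$K'=\{\lambda\in K:\langle\lambda,w\rangle=\sigma_K(w)\}$$
is a proper face.

If $\lambda_v\in K$ attains $\sigma_K(w+v)$, then $\operatorname{dist}(\lambda_v,K')\to0$ as $v\to0$, by compactness. Hence
$$\sigma_K(w+v)\le\sigma_K(w)+\langle\lambda_v,v\rangle\le\sigma_K(w)+\sigma_{K'}(v)+o(|v|).$$
Taking $v=f(\zeta)-f(z)$ gives
$$0\le\Phi(\zeta)-\Phi(z)\le\max_{\lambda\in K'}\big(g_\lambda(\zeta)-g_\lambda(z)\big)+\gamma'd(\zeta,z)+o(d(\zeta,z)).$$
Thus $|\nabla G_{K'}|(z)\le\gamma'$, and the claim is proved.

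Given $\epsilon>0$, at most $N$ applications of the claim produce a face $K''$ of dimension less than $k$ with $\rho(G_{K''},U)\le\rho(G_K,U)+\epsilon$. Lemma 2.2, applied to $K''$, gives the inequality $\ge$ in (3). The reverse inequality is clear.

When $K$ is a standard simplex, (3) is (4) for a finite family. For arbitrary $G$, let $0<\gamma<\rho_k(G,U)$ and $\mathrm B(x,r)\subseteq U$. Every finite $F\subseteq G$ has $\rho(F,U)>\gamma$, so the compact set $Z_F(x,r)$ is nonempty by Lemma 2.1. These sets have the finite intersection property. Hence $Z_G(x,r)\ne\varnothing$, and $\rho(G,U)\ge\gamma$. □

**Remark 2.4.** $(r_1)$ The number $n+1$ cannot be lowered in $\mathbb R^n$. Take $n+1$ linear functionals with sum zero, any $n$ of which are independent. Then $\rho=0<\rho_n$.

$(r_2)$ There is no such theorem at a single point. Cover the plane by $N\ge3$ equal closed sectors $C_i$ with vertex $0$, and put $g_i=-\operatorname{dist}(\cdot,C_i)$. Any $N-1$ of these functions decrease at a linear rate along the bisector of the omitted sector. Yet $\max_ig_i\equiv0$, so the joint slope of the whole family at $0$ vanishes.

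## 3. Reduction theorems in Banach spaces

In this section $\Omega$ is a closed subset of a Banach space $\mathbb X$, the set $U\ne\varnothing$ is relatively open in $\Omega$, and $G$ is a nonempty family of $L$-Lipschitz functions on $U$. Balls $\mathrm B(x,r)$ and slopes refer to the metric space $\Omega$. The closed unit balls of $\mathbb X$ and $\mathbb X^*$ are $\mathbb B$ and $\mathbb B^*$.

### 3.1. The reflexive case

The sets $Z_F(x,r)$ need not be weakly closed, so the last step in the proof of Theorem 2.3 does not carry over. Two classical facts about a reflexive space $\mathbb E$ will be used instead (see [6, 17]).

* There is an equivalent norm on $\mathbb E$ whose square is Fréchet differentiable.
* For a nonempty closed bounded convex set $A\subset\mathbb E$, the functionals that strongly expose $A$ are dense in $\mathbb E^*$.

The use of a minimal weakly compact convex set below is borrowed from fixed point theory [9]. Step 2 is a steering argument in the manner of Blackwell [2].

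**Theorem 3.1.** *If $\mathbb X$ is reflexive, then $\rho(G,U)=\rho_\infty(G,U)$.*

*If $\mathbb X$ is not reflexive and $0<\theta<1$, there is a convex family $G\subset\mathbb B^*$ with $\rho_\infty(G,\mathbb X)\ge\theta$ and $\rho(G,\mathbb X)=0$.*

**Proof.** Let $\mathbb X$ be reflexive and let $0<\gamma<\rho_\infty(G,U)$. Below, $F$ ranges over the nonempty finite subfamilies of $G$, and $(x,r)$ ranges over the pairs with $r>0$ and $\mathrm B(x,r)\subseteq U$. By Lemmas 2.1 and 2.2, every $Z_F(x,r)$ is nonempty.

Give $\mathbb E=\mathbb X\times\mathbb R$ the maximum norm, and put $Q=\mathbb B\times[0,L+\gamma]$. For $z\in \mathrm B(x,r)$ define
$$e_{x,r}(z)=\sup_{g\in G}\Big[\frac{g(z)-g(x)}r+\gamma\Big]_+,\qquad T_{x,r}(z)=\Big(\frac{z-x}r,\ e_{x,r}(z)\Big)\in Q.$$
Thus $T_{x,r}$ records the velocity of a move and its defect with respect to the whole family. The set
$$D(x,r)=\bigcap_F\overline{T_{x,r}(Z_F(x,r))}^{\,w}$$
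is nonempty and weakly compact.

*Step 1: a minimal set.* Consider the closed convex sets $A\subseteq Q$ with two properties:

* $A$ meets every $D(x,r)$;
* $A$ is *downward closed*: if $(v,e)\in A$ and $0\le e'\le e$, then $(v,e')\in A$.

The set $Q$ is one of them. By weak compactness, so is the intersection of any chain of them. By Zorn's lemma there is a minimal such set $A$.

*Step 2: approximation in norm.* The claim is that
$$\inf_{z\in Z_F(x,r)}\operatorname{dist}(T_{x,r}(z),A)=0\qquad\text{for all }x,r,F.\tag{5}$$
Let $H$ be the Fréchet differentiable square of an equivalent norm on $\mathbb E$, and fix $\epsilon>0$. Call $(t,z,a,w)\in[0,r]\times \mathrm B(x,r)\times[0,\infty)\times\mathbb E$ a *state* if:

* $\|z-x\|\le t$, and $g(z)\le g(x)-\gamma t$ for all $g\in F$;
* $g(z)-g(x)+\gamma t\le a$ for all $g\in G$;
* $w\in tA$ and $H((z-x,a)-w)\le\epsilon t$.

The states form a complete space under the maximum metric, and $(0,x,0,0)$ is a state. Ekeland's principle, applied to $-t$, gives a state $(t,z,a,w)$ with the following property. No state with first coordinate $t+s$, where $s>0$, lies within distance $(1+L+\gamma)s$ of it.

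Suppose that $t<r$, and put $\xi=(z-x,a)-w$. Choose $s\in(0,r-t]$ so small that
$$H(\xi+sh)\le H(\xi)+s\langle H'(\xi),h\rangle+s\epsilon/2,\qquad\forall h\in Q-Q.$$
Since $\mathrm B(z,s)\subseteq U$, there is $\alpha\in A\cap D(z,s)$. By the definition of $D(z,s)$, some $z'\in Z_F(z,s)$ satisfies
$$\langle H'(\xi),T_{z,s}(z')-\alpha\rangle\le\epsilon/2 .$$
Then $(t+s,\ z',\ a+se_{z,s}(z'),\ w+s\alpha)$ is a state. Indeed, the first two requirements follow by addition, and $w+s\alpha\in(t+s)A$ by convexity. The vector $\xi$ is replaced by $\xi+s(T_{z,s}(z')-\alpha)$, so $H$ increases by at most $\epsilon s$. The new state lies within distance $(1+L+\gamma)s$ of the old one, a contradiction.

Hence $t=r$, so that $z\in Z_F(x,r)$ and $e_{x,r}(z)\le a/r$. Write $w/r=(v,e)\in A$. This point lies within $c\sqrt{\epsilon/r}$ of $((z-x)/r,a/r)$, where $c$ depends only on $H$. The point $(v,\min\{e,e_{x,r}(z)\})$ belongs to $A$ and lies within the same distance of $T_{x,r}(z)$. This proves (5).

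*Step 3: the set $A$ has no defect.* Suppose that $A$ contains a point with positive second coordinate. Choose a strongly exposing functional $\ell=(x^*,\beta)$ so close to $(0,1)$ that $\beta>0$ and the exposed point $\alpha_0=(v_0,e_0)$ has $e_0>0$. Fix $\eta>0$ with $(4L+2)\eta<e_0$.

There is $\tau<\ell(\alpha_0)$ such that every $\alpha\in A$ with $\ell(\alpha)>\tau$ lies within $\eta$ of $\alpha_0$. The set
$$A'=\{\alpha\in A:\ell(\alpha)\le\tau\}$$
is closed, convex, downward closed and strictly smaller than $A$. By minimality it misses some $D(x,r)$. Fix this pair and write $T=T_{x,r}$.

There are $F_0$ and $\eta_0\in(0,\eta]$ such that
$$z\in Z_{F_0}(x,r),\quad\operatorname{dist}(T(z),A)<\eta_0\quad\Longrightarrow\quad\|T(z)-\alpha_0\|\le2\eta.\tag{6}$$
Otherwise, for every $F$ and every $\eta_0\le\eta$, some $z\in Z_F(x,r)$ would have $T(z)$ within $\eta_0$ of $A'$. A weak cluster point of the resulting net would belong to $D(x,r)\cap A'$, which is empty.

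By (5), choose $z_0$ satisfying the premise of (6). For each $g\in G$, choose $z_g\in Z_{F_0\cup\{g\}}(x,r)$ satisfying it too. Then $\|z_0-z_g\|\le4\eta r$, and so
$$g(z_0)\le g(x)-\gamma r+4L\eta r,\qquad\forall g\in G.$$
Thus $e_{x,r}(z_0)\le4L\eta$. But (6) gives $e_{x,r}(z_0)\ge e_0-2\eta$, contrary to the choice of $\eta$.

It follows that $A\subseteq\mathbb X\times\{0\}$. By (5), $\inf e_{x,r}=0$ for all $(x,r)$. Hence $\rho(G,U)\ge\gamma$, which proves the first assertion.

Now let $\mathbb X$ be nonreflexive. By Riesz's lemma there is a unit vector $x^{**}$ with $\operatorname{dist}(x^{**},\mathbb X)>\theta$. The family
$$G=\{x^*\in\mathbb B^*:\langle x^{**},x^*\rangle\ge\theta\}$$
is convex, and its members have norm at least $\theta$. For $u\in\mathbb X$, the restriction of $x^{**}$ to the annihilator of $u$ has norm $\operatorname{dist}(x^{**},\mathbb Ru)>\theta$. So some member of $G$ vanishes at $u$. Therefore $\rho(G,\mathbb X)=0$. □

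### 3.2. The superreflexive case

By Pisier's theorem [18], a superreflexive space admits constants $q\in[2,\infty)$, $s\in(1,2]$ and $\mathfrak m,\mathfrak t>0$ such that every finite $\mathbb X$-valued martingale $(Y_l)_{l=0}^j$ satisfies
$$\sum_{l=1}^j\mathsf E\|Y_l-Y_{l-1}\|^q\le\mathfrak m^q\,\mathsf E\|Y_j\|^q,\tag{7}$$
$$\mathsf E\|Y_j-Y_0\|^s\le\mathfrak t^s\sum_{l=1}^j\mathsf E\|Y_l-Y_{l-1}\|^s.\tag{8}$$
In a Hilbert space one may take $q=s=2$ and $\mathfrak m=\mathfrak t=1$.

The next proof samples constraints at random, as in Maurey's method [19]. A move that decreases the sampled functions may do nothing for the others. The remedy is to renew the $k$ samples at $k$ different time scales. On one of these scales the motion is almost independent of the current sample. The principle that paths in a superreflexive space cannot branch at many scales comes from the work of Bourgain [3] and from the theory of Markov convexity [10, 12].

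**Theorem 3.2.** *Let $\mathbb X$ be superreflexive, with $q$ and $\mathfrak m$ as in (7). Then, for every $k\in\mathbb N$,*
$$\rho(G,U)\ge\rho_k(G,U)-L\delta,\qquad\text{where }\delta=2\mathfrak m k^{-1/q}.$$
*If $\mathbb X$ is a Hilbert space, this holds with $\delta=\sqrt{2/k}$.*

**Proof.** By Theorem 3.1, it suffices to estimate the slope of a convex combination $g=\sum_{i=1}^N\lambda_ig_i$ of members of $G$ at a point $x\in U$. Fix $0<\gamma<\rho_k(G,U)$, a ball $\mathrm B(x,r)\subseteq U$ and an integer $M\ge2$.

*Step 1: a random path.* For $l=0,\dots,k$, divide $[0,r)$ into $M^l$ equal half-open intervals, called *blocks of level $l$*. To each block $I$ of level less than $k$ attach a label $\iota(I)\in\{1,\dots,N\}$. The labels are independent and have law $\lambda$.

Put $x_0=x$ and proceed along the blocks $J=[a,b)$ of level $k$. Let $F$ consist of the functions $g_{\iota(I)}$, where $I$ runs over the $k$ blocks of lower level that contain $J$. Choose
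$$x_b\in Z_F(x_a,b-a)$$
by a rule fixed in advance. Lemmas 2.1 and 2.2 make this possible, because $F$ has at most $k$ members and $\|x_a-x\|\le a$.

The underlying probability space is finite. For every block $I=[a,b)$ of level less than $k$, summation gives
$$g_{\iota(I)}(x_b)\le g_{\iota(I)}(x_a)-\gamma(b-a).\tag{9}$$

*Step 2: a level at which the path is predictable.* Let $\mathcal F_a$ be generated by the labels of the blocks that begin strictly before time $a$. Then $x_a$ is $\mathcal F_a$-measurable. For a block $I=[a,b)$ put
$$W_I=\frac{x_b-x_a}{b-a},\qquad u_I=\mathsf E(W_I\mid\mathcal F_a).$$
Both vectors lie in $\mathbb B$.

Let $\tau$ be uniform on $[0,r)$ and independent of the labels, and let $I_l$ be the block of level $l$ containing $\tau$. Let $\mathcal G_l$ be generated by the events $E\cap\{\tau\in I\}$, where $I=[a,b)$ has level $l$ and $E\in\mathcal F_a$. These $\sigma$-algebras increase with $l$.

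Since $W_I$ is the average of $W_J$ over the blocks $J\subseteq I$ of level $k$, one has
$$u_{I_l}=\mathsf E(W_{I_k}\mid\mathcal G_l).$$
So $(u_{I_l})_{l=0}^k$ is a martingale with values in $\mathbb B$. By (7), some level $l<k$ satisfies
$$\mathsf E\|u_{I_{l+1}}-u_{I_l}\|^q\le\mathfrak m^q/k.$$

Fix this level, and write $\operatorname{av}_I$ for the average over its blocks. For such a block $I=[a,b)$, with consecutive subblocks $J_1,\dots,J_M$ of level $l+1$, put $V_I=M^{-1}\sum_ju_{J_j}$. Then $\mathsf E(V_I\mid\mathcal F_a)=u_I$, and Jensen's inequality gives
$$\operatorname{av}_I\mathsf E\|V_I-u_I\|^q\le\mathfrak m^q/k.\tag{10}$$
The vectors $W_{J_j}-u_{J_j}$ are martingale differences of norm at most $2$. By (8),
$$\mathsf E\|W_I-V_I\|\le\theta_M:=2\mathfrak t M^{1/s-1}.\tag{11}$$

*Step 3: resampling.* Fix a block $I=[a,b)$ of level $l$. Keep the labels that generate $\mathcal F_a$, and replace all the others by independent copies. Mark the resulting objects with a prime.

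The pair $(x_a,x_b')$ has the same law as $(x_a,x_b)$, and it is independent of $\iota(I)$. Therefore, by (9),
$$\begin{aligned}\mathsf E\big(g(x_b)-g(x_a)\big)&=\mathsf E\big(g_{\iota(I)}(x'_b)-g_{\iota(I)}(x_a)\big)\\&\le(b-a)\big(-\gamma+L\,\mathsf E\|W_I-W'_I\|\big).\end{aligned}\tag{12}$$
By (10) and the triangle inequality,
$$\operatorname{av}_I\mathsf E\|V_I-V_I'\|\le2\mathfrak m k^{-1/q}.$$
In a Hilbert space, conditional independence gives $\mathsf E\|V_I-V'_I\|^2=2\mathsf E\|V_I-u_I\|^2$, and the bound improves to $\sqrt{2/k}$. In either case (11) yields
$$\operatorname{av}_I\mathsf E\|W_I-W_I'\|\le\delta+2\theta_M.$$

Summing (12) over the blocks of level $l$, one finds
$$\mathsf E\,g(x_r)\le g(x)-r(\gamma-L\delta-2L\theta_M).$$
Some realization $x_r\in \mathrm B(x,r)$ satisfies the same bound. The radius $r$ is arbitrarily small, and $\theta_M\to0$ as $M\to\infty$. Hence $|\nabla g|(x)\ge\gamma-L\delta$. □

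**Remark 3.3.** For the coordinate functionals on $\ell_q$, $2\le q<\infty$, one has $L=1$, $\rho=0$ and $\rho_k=k^{-1/q}$. Since $\ell_q$ satisfies (7) with exponent $q$, the exponent in Theorem 3.2 is optimal for these spaces. In Hilbert space, $\delta$ is optimal within a factor $\sqrt2$. Two questions are not decided here: whether this factor can be removed, and whether some nonsuperreflexive space admits a loss tending to zero with $k$.

## 4. Stability conditions with few multipliers

A pair $(k,\delta)$ will be called *admissible* for a Banach space $\mathbb X$ if it appears in the following table.

| Space $\mathbb X$ | $k$ | $\delta$ |
|---|---|---|
| dimension $n$ | $n+1$ | $0$ |
| Hilbert | any positive integer | $\sqrt{2/k}$ |
| superreflexive, with (7) | any positive integer | $2\mathfrak m k^{-1/q}$ |
| reflexive | $\infty$ | $0$ |

In each case, every nonempty family $G$ of $L$-Lipschitz functions on an open set $U\subseteq\mathbb X$ satisfies
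$$\rho(G,U)\ge\rho_k(G,U)-L\delta.\tag{13}$$

### 4.1. Calmness via sparse scalarized exhausters

Let $\varphi$ be Lipschitz near $x$. Its lower Hadamard derivative admits a representation
$$\varphi^\downarrow(x;u)=\liminf_{t\downarrow0}\frac{\varphi(x+tu)-\varphi(x)}t=\inf_{E\in\mathcal E}\max_{x^*\in E}\langle x^*,u\rangle,$$
where $\mathcal E$ is a family of nonempty weak\* compact convex sets (see [4, 5]). Following [20], call $\mathcal E$ a *lower exhauster* and put $|||\mathcal E|||=\sup_{E\in\mathcal E}\operatorname{dist}(0,E)$. By separation,
$$|||\mathcal E|||=\sup_{u\in\mathbb B}\big(-\varphi^\downarrow(x;u)\big)\le|\nabla\varphi|(x).\tag{14}$$
In finite dimensions equality holds, by compactness of the unit sphere. A lower exhauster of a scalarization $y^*\circ f_0$ at $x$ is denoted by $\mathcal E_*^\downarrow(f_0,x)(y^*)$.

Consider $(\mathcal{CS})$ with $f:P\times\mathbb X\to\mathbb Y$, where $P$ is a metric space and $\mathbb Y$ is any Banach space. Fix $\bar x\in S(\bar p)$ and a description
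$$C=\{y:\langle y_i^*,y\rangle\le\beta_i,\ \forall i\in I\},\qquad\|y_i^*\|\le1.$$
Every closed convex set has such a description. Put
$$f_0=f(\bar p,\cdot),\qquad g_i=y_i^*\circ f_0-\beta_i,\qquad\varphi=\sup_{i\in I}[g_i]_+.$$
For $\varphi(x)>0$, let
$$\Lambda_k(x,\epsilon)=\operatorname{co}_k\{y_i^*:g_i(x)>(1-\epsilon)\varphi(x)\}.$$
The nondegeneracy constant is
$$\mathrm c_k=\lim_{\epsilon\to0^+}\inf\big\{|||\mathcal E_*^\downarrow(f_0,x)(y^*)|||:\ x\in \mathrm B(\bar x,\epsilon),\ \varphi(x)>0,\ y^*\in\Lambda_k(x,\epsilon)\big\}.$$
The conventions $\inf\varnothing=+\infty$, $1/\infty=0$ and $1/0=+\infty$ are used below.

**Theorem 4.1.** *Let $(k,\delta)$ be admissible for $\mathbb X$. Suppose that:*

$(h_1)$ *$f_0$ is $L$-Lipschitz near $\bar x$, with $L>0$;*

$(h_2)$ *$\|f(p,x)-f(\bar p,x)\|\le\ell\,d(p,\bar p)$ for all $(p,x)$ near $(\bar p,\bar x)$;*

$(h_3)$ *$\mathrm c_k>L\delta$.*

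*Then $S$ is calm at $(\bar p,\bar x)$, and*
$$\operatorname{clm}S(\bar p,\bar x)\le\frac{\ell}{\mathrm c_k-L\delta}.$$

**Proof.** Let $0<\gamma<\mathrm c_k-L\delta$. Choose $\epsilon\in(0,1)$ such that $(h_1)$ holds on $\mathrm B(\bar x,\epsilon)$ and the infimum defining $\mathrm c_k$ exceeds $\gamma+L\delta$.

Take $x$ in the interior of this ball with $m=\varphi(x)>0$, and put
$$J=\{i:g_i(x)>(1-\epsilon/2)m\}.$$
Let $U\subseteq \mathrm B(\bar x,\epsilon)$ be an open ball about $x$ of radius less than $\epsilon m/(4L)$. For $z\in U$, the Lipschitz bounds give
$$\varphi(z)=\sup_{i\in J}g_i(z)>0,\qquad g_i(z)>(1-\epsilon)\varphi(z)\quad\forall i\in J.$$
By (14), $\rho_k(\{g_i\}_{i\in J},U)>\gamma+L\delta$. Hence $|\nabla\varphi|(x)>\gamma$, by (1) and (13).

The proof now ends as in [20, Theorem 2.1]. For $x$ near $\bar x$ with $\varphi(x)>0$, Lemma 2.1 with $r=\varphi(x)/\gamma$ gives
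$$\operatorname{dist}(x,S(\bar p))\le\varphi(x)/\gamma.$$
This bound is trivial when $\varphi(x)=0$. If also $x\in S(p)$ and $p$ is near $\bar p$, then $\varphi(x)\le\|f(\bar p,x)-f(p,x)\|\le\ell\,d(p,\bar p)$. Letting $\gamma$ increase to $\mathrm c_k-L\delta$ completes the proof. □

The constant $\mathrm c_k$ uses one relative tolerance $\epsilon$ for all nearby points. The constant $\mathrm c^\uparrow$ of [20, Theorem 4.4] instead lets the tolerance tend to zero separately at each point. The next example shows that this is not sufficient for calmness.

**Example 4.2.** Let $P=\mathbb R$, let $\mathbb X$ be the Euclidean plane, and let $\mathbb Y=\mathbb R^2$ carry the maximum norm. Take $C=\mathbb R^2_-$ and
$$f(p,(s,t))=\Big(s^2+\tfrac32t-\tfrac12|t|-p,\ \ s^2-\tfrac32t-\tfrac12|t|-p\Big).$$
Then $d_C(f(0,(s,t)))=s^2+|t|$.

If $t\ne0$, the only subgradient of $d_C$ near $f(0,(s,t))$ is a coordinate functional. Its scalarization descends at rate at least $1$. If $t=0$ and $s\ne0$, the nearby subgradients are the vectors $(\lambda,1-\lambda)$ with $0\le\lambda\le1$. The derivatives of their scalarizations along $(0,\pm1)$ are $3\lambda-2$ and $1-3\lambda$, and one of these is at most $-1/2$.

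Thus $\mathrm c^\uparrow\ge1/2$, and all the hypotheses of [20, Theorem 4.4] hold at the origin. However, $S(0)=\{0\}$ and $(\sqrt p,0)\in S(p)$ for $p>0$, so $S$ is not calm. The direction selected in the proof of that theorem depends on $y^*$, but it is then used for all $y^*$.

**Remark 4.3.** $(r_1)$ One always has $\mathrm c_k\ge\mathrm c_\infty$. In Hilbert space, if $\mathrm c_\infty>0$, hypothesis $(h_3)$ therefore holds for every $k>2(L/\mathrm c_\infty)^2$. This number depends neither on the dimension nor on the number of constraints.

$(r_2)$ The statement of Theorem 4.1 with $(k,\delta)=(\infty,0)$ characterizes reflexivity. Write a nonreflexive space as $\mathbb X=\mathbb X_0\oplus\mathbb Re$, with $\mathbb X_0$ a closed hyperplane. Let $G\subset\mathbb X_0^*$ be the family constructed in Theorem 3.1. Take $\mathbb Y=\ell_\infty(G)$, let $C$ be its nonpositive cone described by the coordinate functionals, and put
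$$f(p,v+te)=\big(\langle x^*,v\rangle+t^2-p\big)_{x^*\in G}.$$
Then $\mathrm c_\infty\ge\theta$ at the origin. But $S(0)\subseteq\mathbb X_0$ and $te\in S(t^2)$, so calmness fails.

### 4.2. Metric regularity and multiplier rules

Theorem 4.1 gives only a sufficient condition for calmness. For metric regularity there is a two-sided estimate.

Let $I=I_\le\cup I_=$ be a disjoint union, and let the functions $g_i$, $i\in I$, be $L$-Lipschitz on a common neighbourhood of $\bar x$. For $b\in\ell_\infty(I)$, let $S(b)$ be the solution set of
$$g_i(x)\le b_i\quad(i\in I_\le),\qquad g_i(x)=b_i\quad(i\in I_=).\tag{15}$$
Assume that $\bar x\in S(0)$, and let $\varphi_b(x)\ge0$ be the supremum of the violations in (15). The modulus $\operatorname{reg}(I)$ is the infimum of those $\kappa>0$ for which
$$\operatorname{dist}(x,S(b))\le\kappa\varphi_b(x)\qquad\text{for all }(x,b)\text{ near }(\bar x,0).$$
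The system is *metrically regular* at $\bar x$ if this modulus is finite.

Let $M_k(\epsilon)$ consist of the finitely supported $\lambda\in\mathbb R^I$ with at most $k$ nonzero entries such that
$$\sum_i|\lambda_i|=1,\qquad\lambda_i\ge0\ \text{ for }i\in I_\le,\qquad\lambda_i=0\ \text{ if }g_i(\bar x)<-\epsilon.$$
Write $g_\lambda=\sum_i\lambda_ig_i$ and define
$$\mathrm r_k=\lim_{\epsilon\to0^+}\inf\{|\nabla g_\lambda|(x):\|x-\bar x\|<\epsilon,\ \lambda\in M_k(\epsilon)\}.$$
In finite dimensions these slopes are exhauster norms, by (14).

**Theorem 4.4.** *If $(k,\delta)$ is admissible for $\mathbb X$, then*
$$\mathrm r_k-L\delta\le\frac1{\operatorname{reg}(I)}\le\mathrm r_k.$$
*In particular, $\operatorname{reg}(I)=1/\mathrm r_{n+1}$ if $\dim\mathbb X=n$, and $\operatorname{reg}(I)=1/\mathrm r_\infty$ if $\mathbb X$ is reflexive.*

**Proof.** Let $\kappa>\operatorname{reg}(I)$. Take $\|x-\bar x\|<\epsilon$, $\lambda\in M_k(\epsilon)$ and $s>0$. Put $b_i=g_i(x)-s\operatorname{sgn}\lambda_i$ if $\lambda_i\ne0$. For the other indices, put $b_i=g_i(x)$ on $I_=$ and $b_i=[g_i(x)]_+$ on $I_\le$. Then
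$$\|b\|\le(1+L)\epsilon+s,\qquad\varphi_b(x)=s.$$
For small $\epsilon$ and $s$, there is therefore $z\in S(b)$ with $\|z-x\|\le\kappa s$. It satisfies $g_\lambda(z)\le g_\lambda(x)-s$. Letting $s\to0$ gives $\mathrm r_k\ge1/\kappa$.

Conversely, let $0<\gamma<\mathrm r_k-L\delta$. Choose a small $\epsilon$ for which the infimum defining $\mathrm r_k$ exceeds $\gamma+L\delta$, and let $U$ be the open ball of radius $\epsilon$ about $\bar x$. Suppose that
$$z\in U,\qquad L\|z-\bar x\|+\|b\|<\epsilon,\qquad\varphi_b(z)>0.$$
Consider the pairs $(i,\sigma)$ with $\sigma(g_i(z)-b_i)>\varphi_b(z)/2$, where $\sigma=1$ on $I_\le$ and $\sigma=\pm1$ on $I_=$. Each index occurs with at most one sign, and every index that occurs has $g_i(\bar x)>-\epsilon$. So the corresponding family $G$ of functions $\sigma g_i$ satisfies $\rho_k(G,U)>\gamma+L\delta$.

Near $z$, the function $\varphi_b$ is the supremum of $\sigma(g_i-b_i)$ over these pairs. By (1) and (13), $|\nabla\varphi_b|(z)>\gamma$.

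Finally, $\varphi_b(x)\le L\|x-\bar x\|+\|b\|$. For $(x,b)$ near $(\bar x,0)$ with $\varphi_b(x)>0$, Lemma 2.1 thus applies with $r=\varphi_b(x)/\gamma$. It gives $\operatorname{dist}(x,S(b))\le\varphi_b(x)/\gamma$. Hence $\operatorname{reg}(I)\le1/\gamma$. □

Let $\partial$ denote the limiting subdifferential. For a Lipschitz function $\varphi$ on $\mathbb R^n$ one has (see [7, 13])
$$0\in\partial\varphi(\bar x)\iff|\nabla\varphi|(x_j)\to0\ \text{ for some sequence }x_j\to\bar x.\tag{16}$$

**Corollary 4.5.** *Let $\mathbb X=\mathbb R^n$ and let $I$ be finite.*

*(a) One has*
$$\operatorname{reg}(I)=\max\{\operatorname{reg}(J):J\subseteq I,\ |J|\le n+1\}.$$
*Thus (15) is metrically regular at $\bar x$ if and only if all its subsystems of at most $n+1$ constraints are.*

*(b) Let $\bar x$ be a local minimizer on $S(0)$ of a locally Lipschitz function $g_0$. Then there are multipliers $\lambda_0,(\lambda_i)_{i\in I}$, not all zero and with at most $n+1$ nonzero, such that $\lambda_0\ge0$, $\lambda_i\ge0$ and $\lambda_ig_i(\bar x)=0$ for $i\in I_\le$, and*
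$$0\in\partial\Big(\lambda_0g_0+\sum_{i\in I}\lambda_ig_i\Big)(\bar x).$$

**Proof.** The constant $\mathrm r_{n+1}$ of the system is the minimum of the constants of the finitely many subsystems in (a). So (a) follows from Theorem 4.4.

For (b), add the inequality $g_0-g_0(\bar x)\le0$ to the system. The enlarged system is not metrically regular, since lowering this right-hand side leaves no solution near $\bar x$. Hence its constant $\mathrm r_{n+1}$ vanishes. There are therefore $x_j\to\bar x$ and $\lambda^j\in M_{n+1}(1/j)$ with $|\nabla g_{\lambda^j}|(x_j)\to0$.

Pass to a subsequence with $\lambda^j\to\lambda$. The normalization, sign, support and complementarity conditions pass to the limit. The Lipschitz constant of $g_{\lambda^j}-g_\lambda$ tends to zero, so $|\nabla g_\lambda|(x_j)\to0$. It remains to apply (16). □

Formula (3) also gives a Carathéodory theorem in which the convex combination stays under the subdifferential sign.

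**Corollary 4.6.** *Let $f:\mathbb R^n\to\mathbb R^N$ be Lipschitz near $\bar x$, and let $K\subset\mathbb R^N$ be nonempty, compact and convex. Then*
$$\bigcup_{\lambda\in K}\partial\langle\lambda,f\rangle(\bar x)=\bigcup_{\lambda\in\operatorname{cl}K^{(n)}}\partial\langle\lambda,f\rangle(\bar x).$$

**Proof.** Let $x^*$ belong to the left side, and consider the mapping $(f,-x^*)$ and the set $K\times\{1\}$. By (16), the corresponding value of $\rho$ vanishes on every small open neighbourhood of $\bar x$. Formula (3) gives $x_j\to\bar x$ and $\lambda^j\in K^{(n)}$ with
$$|\nabla(\langle\lambda^j,f\rangle-x^*)|(x_j)\to0.$$
Pass to a limit as in Corollary 4.5(b). The reverse inclusion is clear. □

**Remark 4.7.** For semidefinite constraints, take $K$ to be the set of real symmetric positive semidefinite matrices of trace one. The smallest face containing a matrix of rank $r$ has dimension $r(r+1)/2-1$. So the multiplier in Corollary 4.6 can be chosen with $r(r+1)/2\le n+1$. This extends the Barvinok–Pataki rank bound from linear data to the limiting subdifferentials of Lipschitz scalarizations.

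## References

[1] K. Adiprasito, I. Bárány, N. H. Mustafa, T. Terpai: Theorems of Carathéodory, Helly, and Tverberg without dimension, Discrete Comput. Geom. 64 (2020) 233–258.

[2] D. Blackwell: An analog of the minimax theorem for vector payoffs, Pacific J. Math. 6 (1956) 1–8.

[3] J. Bourgain: The metrical interpretation of superreflexivity in Banach spaces, Israel J. Math. 56 (1986) 222–230.

[4] M. Castellani: A dual representation for proper positively homogeneous functions, J. Glob. Optim. 16 (2000) 393–400.

[5] V. F. Demyanov: Exhausters of a positively homogeneous function, Optimization 45 (1999) 13–29.

[6] R. Deville, G. Godefroy, V. Zizler: Smoothness and Renormings in Banach Spaces, Longman, Harlow (1993).

[7] A. D. Ioffe: Metric regularity and subdifferential calculus, Russ. Math. Surv. 55 (2000) 501–558.

[8] F. John: Extremum problems with inequalities as subsidiary conditions, in: Studies and Essays Presented to R. Courant, Interscience, New York (1948) 187–204.

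[9] W. A. Kirk: A fixed point theorem for mappings which do not increase distances, Amer. Math. Monthly 72 (1965) 1004–1006.

[10] J. R. Lee, A. Naor, Y. Peres: Trees and Markov convexity, Geom. Funct. Anal. 18 (2009) 1609–1659.

[11] V. L. Levin: Application of E. Helly's theorem to convex programming, problems of best approximation and related questions, Math. USSR Sb. 8 (1969) 235–247.

[12] M. Mendel, A. Naor: Markov convexity and local rigidity of distorted metrics, J. Eur. Math. Soc. 15 (2013) 287–337.

[13] B. S. Mordukhovich: Variational Analysis and Generalized Differentiation I, II, Springer, Berlin (2006).

[14] B. S. Mordukhovich, T. T. A. Nghia: Subdifferentials of nonconvex supremum functions and their applications to semi-infinite and infinite programs with Lipschitzian data, SIAM J. Optim. 23 (2013) 406–431.

[15] B. S. Mordukhovich, T. T. A. Nghia: Nonsmooth cone-constrained optimization with applications to semi-infinite programming, Math. Oper. Res. 39 (2014) 301–324.

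[16] P. Pérez-Aros: Subdifferential formulae for the supremum of an arbitrary family of functions, SIAM J. Optim. 29 (2019) 1714–1743.

[17] R. R. Phelps: Convex Functions, Monotone Operators and Differentiability, 2nd ed., Lecture Notes in Mathematics 1364, Springer, Berlin (1993).

[18] G. Pisier: Martingales with values in uniformly convex spaces, Israel J. Math. 20 (1975) 326–350.

[19] G. Pisier: Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, Exposé V, École Polytechnique, Palaiseau (1981).

[20] A. Uderzo: Calmness of nonsmooth constraint systems: dual conditions via scalarized exhausters, J. Convex Analysis 21 (2014) 507–534.
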